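\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{The number of shells needed for orbit recovery\\ of spherical functions in dimension at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function on $\R^n$ can be approximated by its restrictions to $R$ concentric spheres, each band-limited to frequency $L$. We ask how many shells are needed for the rotation invariants of degree at most three to determine a generic real signal of this form up to $\Orth(n)$. For each fixed $n\ge5$ we prove that, as $L\to\infty$, the least such number is
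\[
(1+o(1))\,\frac{4}{\sqrt{(n-2)!}}\,L^{(n-4)/2},
\]
and that frequency marching attains this asymptotic threshold. The previous upper bound, due to Bendory, Edidin, Katz and Kreymer, has order $L^{n-3}$. For $n=4$ we prove that nine shells suffice for every $L$, and that the least number is exactly three for all sufficiently large $L$. Thus a number of shells independent of the band limit is enough when $n=4$ and is not enough when $n\ge5$. This answers a question of the same authors.
\end{abstract}

\section{Introduction}

In an orbit recovery problem, a signal is observed only after an unknown group element has acted on it and noise has been added. The standard example is multi-reference alignment (MRA), a model motivated by cryo-electron microscopy and tomography. When the noise is strong, the number of observations needed is governed by the least degree in which invariant polynomials determine the orbit~\cite{APS,BBKNPW}. It is therefore important to know when degree three, the degree of the bispectrum, is enough for a generic signal.

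This paper treats the representations
\begin{equation}\label{eq:V}
V_L=\big(\mathbf{L}^2(S^{n-1})_L\big)^R
\end{equation}
of $\SO(n)$, whose elements are $L$-bandlimited functions on $R$ spherical shells. The main theorem of Bendory, Edidin, Katz and Kreymer~\cite{BEKK} states that invariants of degree at most three determine a generic $\Orth(n)$-orbit once $R$ exceeds a bound of order $L^{n-3}$. For $n=3$ their bound can be taken to be three. They ask whether some bound independent of $L$ also holds for $n>3$.

Our main result, Theorem~\ref{thm:main}, determines the number of shells for each fixed $n\ge5$ asymptotically in $L$, including the leading constant. Its order is $L^{(n-4)/2}$. Theorem~\ref{thm:four} treats $n=4$, where the number of shells is bounded and equals three for large $L$.

As in~\cite{BBKNPW,BEKK}, we use frequency marching: once the frequencies below $\ell$ are known, the bispectrum gives linear equations for frequency $\ell$. There are about $R^2\ell^2/8$ such equations per shell, but their coefficients are far from independent, and the difficulty is to control the rank. We do this without computing Clebsch--Gordan coefficients. We fix a putative kernel vector and bound the dimension of the set of signals that admit it. Two degenerations turn this set into a product of varieties of the form $\{P^TQ=0\}$, whose dimensions are elementary. With three shells in dimension four, marching cannot start at low frequency. There we use an additional rigidity argument, in which the high frequencies determine the low ones.

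The results are stated in Section~\ref{sec:results}. Section~\ref{sec:invariants} describes the invariants, Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:four} proves Theorem~\ref{thm:four}.

\section{The problem and the results}\label{sec:results}

\subsection{Setting}

Throughout, $n\ge4$. Let $H_\ell$ be the space of real homogeneous harmonic polynomials of degree $\ell$ on $\R^n$. Its dimension is
\begin{equation}\label{eq:dim}
m_\ell=\binom{n+\ell-1}{n-1}-\binom{n+\ell-3}{n-1}=\frac{2\ell^{n-2}}{(n-2)!}\big(1+O(1/\ell)\big).
\end{equation}
Implied constants in asymptotic estimates of this kind depend only on $n$. We have $V_L=\bigoplus_{\ell=0}^L H_\ell^R$, and we write $f^\ell[r]\in H_\ell$ for the component of $f\in V_L$ at frequency $\ell$ on shell $r$. A property holds for \emph{generic} $f$ if it holds outside a proper real algebraic subset.

Let $\Phi_L$ be a polynomial map on $V_L$ whose components span the $\SO(n)$-invariants of degree at most three. These invariants are also $\Orth(n)$-invariant (Lemma~\ref{lem:tau}), so they can determine at most the $\Orth(n)$-orbit. We say that \emph{$R$ shells suffice at band limit $L$} if, for generic $f\in V_L$, every $h\in V_L$ with $\Phi_L(h)=\Phi_L(f)$ lies in $\Orth(n)f$. Let $R^*(n,L)$ be the least such $R$.

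\subsection{Main theorems}

Put
\[
\rho_n(L)=\frac{4\,L^{(n-4)/2}}{\sqrt{(n-2)!}},\qquad \theta=\frac{n-2}{2n-6}\in\Big(\frac12,1\Big].
\]

\begin{thm}\label{thm:main}
Fix $n\ge5$. There are constants $C$ and $L_0$, depending only on $n$, such that the following hold for all $L\ge L_0$.
\begin{enumerate}
\item[(i)] If $R\ge(1+CL^{-\theta})\rho_n(L)$, then the invariants of degree at most three determine the $\Orth(n)$-orbit of a generic $f\in V_L$. The orbit is obtained by factoring one Gram matrix and then solving linear systems.
\item[(ii)] If $R\le(1-C/L)\rho_n(L)$, then a generic $f\in V_L$ shares its invariants of degree at most three with infinitely many $\Orth(n)$-orbits.
\end{enumerate}
In particular, $R^*(n,L)/\rho_n(L)\to1$ as $L\to\infty$.
\end{thm}

In dimension four, $\rho_4(L)=\sqrt8$ does not depend on $L$, and the eventual threshold is the next integer.

\begin{thm}[The $\SO(4)$ case]\label{thm:four}
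Let $n=4$.
\begin{enumerate}
\item[(i)] If $R\ge9$, then $R$ shells suffice at every band limit.
\item[(ii)] If $R\ge3$, then $R$ shells suffice at every band limit $L\ge4\cdot10^6$.
\item[(iii)] If $R\le2$ and $L\ge7$, then a generic $f\in V_L$ shares its invariants of degree at most three with infinitely many $\Orth(4)$-orbits.
\end{enumerate}
In particular, $R^*(4,L)=3$ for all $L\ge4\cdot10^6$.
\end{thm}

In dimension five, the gap between the two parts of Theorem~\ref{thm:main} tends to zero.

\begin{corollary}\label{cor:five}
We have $R^*(5,L)=\lceil\sqrt{8L/3}\,\rceil$ for all but $O(X^{3/4})$ of the band limits $L\le X$. For every sufficiently large $L$, the two sides differ by at most one.
\end{corollary}

For comparison, \cite[Theorem~2.1]{BEKK} requires
\[
R\ge\frac{m_L+\lceil L/2\rceil-1}{L-1}\sim\frac{2L^{n-3}}{(n-2)!}.
\]
Remark~4.3 of that paper proposes, subject to an unproved rank statement, a bound of order $L^{(n-3)/2}$. Theorem~\ref{thm:main} is smaller than this conditional bound by a further factor of order $\sqrt L$. For $n=4$, Theorem~\ref{thm:four} replaces a bound linear in $L$ by a constant.

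\begin{remark}
Theorem~\ref{thm:main} concerns fixed $n$ and large $L$. Conditions valid for any given $n$ and $L\ge3$ appear in Propositions~\ref{prop:rank} and~\ref{prop:lower}, but we do not claim that they are sharp for small $L$. The constants $9$ and $4\cdot10^6$ in Theorem~\ref{thm:four} are not optimized, and we do not know whether three shells suffice for every $L$ when $n=4$. The proof of Theorem~\ref{thm:four}(ii) establishes uniqueness but gives no efficient algorithm.
\end{remark}

\subsection{Consequences for sample complexity}

In the MRA model for $\Orth(n)$ one observes independent samples $g_i\cdot f+\varepsilon_i$, where $g_i$ is Haar distributed and $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$. We recall two results of~\cite{BBKNPW}; see also~\cite{APS}. If the invariants of degree at most $d$ determine the orbit of $f$, then $O(\sigma^{2d})$ samples estimate it to any fixed accuracy and confidence as $\sigma\to\infty$. If two orbits have the same invariants of degree at most $d$, then distinguishing them with probability $2/3$ requires $\Omega(\sigma^{2d+2})$ samples. The constants may depend on the signals. Taking $d=3$ gives the following.

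\begin{corollary}
Fix $n,L,R$ and a generic $f\in V_L$, and let $\sigma\to\infty$. Under the hypotheses of Theorem~\ref{thm:main}(i), or of Theorem~\ref{thm:four}(i) or~(ii), $O(\sigma^6)$ samples suffice to estimate the orbit of $f$. Under those of Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:four}(iii), there is another orbit that cannot be distinguished from it without $\Omega(\sigma^8)$ samples.
\end{corollary}

\subsection{Related work}

The closest work is~\cite{BEKK}, from which we take the model and the question. Frequency marching for spherical shells, and the counting of invariants as an obstruction to recovery, go back to Bandeira et al.~\cite{BBKNPW}. Most other results concern $n=3$. Edidin and Satriano~\cite{ES} proved generic recovery with a number of shells linear in $L$. For one shell, Fan et al.~\cite{FLSWX} proved generic recovery up to a finite list when $L\ge10$, and Liu and Moitra~\cite{LM} analyzed marching at high frequencies. More recent work treats non-uniform rotations~\cite{BEKKS} and tomographic projections~\cite{BBEKKS}, again in dimension three. The results of~\cite{ES} for groups of higher rank concern functions on the group, rather than on the sphere.

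Several of our tools are borrowed. Proving generic injectivity by a dimension count on an incidence variety is familiar from phase retrieval~\cite{CEHV}. Specializing to a highest weight vector is the usual argument behind the Borel fixed point theorem. Choosing weights so that bilinear equations degenerate to equations in disjoint variables is the method used by Conca and Welker~\cite{CW} for Lov\'asz--Saks--Schrijver ideals.

We do not use the rank statement~\cite[Proposition~4.1]{BEKK}. Its proof treats products of signal coefficients as independent variables, whereas they satisfy relations. For instance, if $R>n$, the equations formed from $f^1[1],\dots,f^1[R]$ and one fixed $f^{\ell-1}[s]$ are linearly dependent. The proof of Proposition~\ref{prop:rank} takes all such relations into account.

\section{Harmonic polynomials and their cubic invariants}\label{sec:invariants}

We use the following standard facts; see~\cite{GW}. The complexification $\cH_\ell=H_\ell\otimes\C$ is an irreducible representation of $\SO(n)$. It is spanned by the powers $(\xi\cdot x)^\ell$ with $\xi\in\C^n$ isotropic, that is, $\xi\cdot\xi=0$. The symmetric bilinear form $\langle p,q\rangle=p(\nabla)q$ on forms of degree $\ell$ is $\Orth(n)$-invariant. It is positive definite on $H_\ell$, and hence nondegenerate on $\cH_\ell$.

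Let $A=\R[x_1,\dots,x_n]/(|x|^2)$. The ring $A\otimes\C$ is a domain. The natural map $H_\ell\to A_\ell$ is an isomorphism, and we identify the two spaces. If $u$ is harmonic, then $\langle p,u\rangle$ depends only on the class of $p$ in $A$.

\subsection{Invariants of degree at most three}

Call a triple $(a,b,c)$ \emph{admissible} if $a+b+c$ is even and each entry is at most the sum of the other two. The next lemma is classical.

\begin{lem}\label{lem:tau}
The space of $\SO(n)$-invariant trilinear forms on $H_a\times H_b\times H_c$ is zero unless $(a,b,c)$ is admissible. In the admissible case it is spanned by a nonzero $\Orth(n)$-invariant form $\tau$ such that, for isotropic $\xi,\eta,\zeta$,
\begin{equation}\label{eq:tau}
\tau\big((\xi\cdot x)^a,(\eta\cdot x)^b,(\zeta\cdot x)^c\big)
=(\xi\cdot\eta)^{\frac{a+b-c}2}(\xi\cdot\zeta)^{\frac{a+c-b}2}(\eta\cdot\zeta)^{\frac{b+c-a}2}.
\end{equation}
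\end{lem}

\begin{proof}
Evaluate an invariant form on the harmonic projections of $(\xi\cdot x)^a$, $(\eta\cdot x)^b$ and $(\zeta\cdot x)^c$. This gives an $\SO(n)$-invariant polynomial in three vectors. Since $3<n$, the first fundamental theorem expresses it as a polynomial in their inner products. For isotropic vectors only $\xi\cdot\eta$, $\xi\cdot\zeta$ and $\eta\cdot\zeta$ remain. The only possible monomial of multidegree $(a,b,c)$ in these is the one in~\eqref{eq:tau}, and it exists exactly when the triple is admissible. Isotropic powers span, so these values determine the form.

Conversely, a complete contraction of three symmetric tensors gives a real $\Orth(n)$-invariant form satisfying~\eqref{eq:tau}. It is nonzero because there are three isotropic vectors with nonzero pairwise inner products.
\end{proof}

We may therefore take the components of $\Phi_L$, apart from the constant, to be
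\begin{equation}\label{eq:list}
f^0[r],\qquad \langle f^a[r],f^a[s]\rangle,\qquad \tau(f^a[r],f^b[s],f^c[t])\quad\text{for $(a,b,c)$ admissible}.
\end{equation}
By~\eqref{eq:tau}, the forms $\tau$ are unchanged when their arguments are permuted. Evaluating on isotropic powers also shows that
\begin{equation}\label{eq:product}
\tau(p,q,u)=\frac1{(a+b)!}\langle pq,u\rangle\qquad(p\in H_a,\ q\in H_b,\ u\in H_{a+b}).
\end{equation}

\subsection{The bilinear forms attached to an extreme weight vector}

Let $\zeta=(1,i,0,\dots,0)/\sqrt2$, $y=\zeta\cdot x$ and $\bar y=\bar\zeta\cdot x$, so that $|x|^2=2y\bar y+x_3^2+\dots+x_n^2$. Give $\bar y$ weight $1$, give $y$ weight $-1$, and give $x_3,\dots,x_n$ weight $0$. This is the grading by a torus $\C^*\subset\SO(n,\C)$. Let $\cH_a^{(d)}$ be the subspace of $\cH_a$ of weight $a-d$, so that $\cH_a=\bigoplus_{d=0}^{2a}\cH_a^{(d)}$. We set $\cH_a^{(d)}=0$ for $d>2a$. The lowest weight space of $\cH_\ell$ is spanned by $y^\ell$. Put
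\[
z_k=\binom{k+n-3}{n-3}.
\]

\begin{lem}\label{lem:block}
Let $(a,b,\ell)$ be admissible, let $k=(a+b-\ell)/2$, and define $\beta(p,q)=\tau(p,q,y^\ell)$ on $\cH_a\times\cH_b$. Then $\beta$ vanishes on $\cH_a^{(d)}\times\cH_b^{(e)}$ unless $d+e=2k$, and its restriction to $\cH_a^{(k)}\times\cH_b^{(k)}$ has rank $z_k$.
\end{lem}

\begin{proof}
Let $\partial=\zeta\cdot\nabla=\partial/\partial\bar y$. Evaluating on isotropic powers and comparing with~\eqref{eq:tau} gives
\[
\beta(p,q)=c\,\langle\partial^{a-k}p,\ \partial^{b-k}q\rangle
\]
for a constant $c\ne0$. The transpose of $\partial\colon\cH_j\to\cH_{j-1}$ is multiplication by $y$ in the domain $A\otimes\C$, so $\partial$ is surjective. It lowers both degree and weight by one. Hence $\partial^{a-k}$ maps $\cH_a^{(d)}$ onto $\cH_k^{(d)}$, and likewise for $b$.

The invariant form on $\cH_k$ pairs only opposite weights. This proves the first assertion, and shows that the form is nondegenerate on the weight zero space $\cH_k^{(k)}$. The monomials in $y,\bar y,x_3,\dots,x_n$ that are not divisible by $y\bar y$ form a basis of $A\otimes\C$. Those of weight zero are the monomials in $x_3,\dots,x_n$. Therefore $\dim\cH_k^{(k)}=z_k$.
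\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For $\ell\ge2$ and $f\in V_{\ell-1}$, define a linear map on $H_\ell$ by
\[
M_\ell(f)\,u=\big(\tau(f^a[r],f^b[s],u)\big)_{a,b,r,s},
\]
where $1\le a\le b\le\ell-1$, the triple $(a,b,\ell)$ is admissible, and $1\le r,s\le R$. For a set $\cP$ of such pairs $(a,b)$, let $M_\ell^{\cP}(f)$ be the part of $M_\ell(f)$ indexed by $\cP$. Injectivity of these maps is detected by minors, which are real polynomials in $f$. So injectivity at one \emph{complex} point implies injectivity at a generic real point. Generic injectivity also persists when $R$ is increased.

\begin{lem}[Frequency marching]\label{lem:march}
Any number of shells suffices at band limits $0$ and $1$. If $R$ shells suffice at band limit $\ell-1\ge1$ and $M_\ell$ is generically injective, then they suffice at band limit $\ell$.
\end{lem}

\begin{proof}
The components $f^0[r]$ are invariants, and the Gram matrix determines $(f^1[r])_r$ up to $\Orth(n)$. For the second statement, let $(f,u)\in V_{\ell-1}\oplus H_\ell^R$ be generic and suppose $\Phi_\ell(h,u')=\Phi_\ell(f,u)$. After acting on $(h,u')$ by $\Orth(n)$, we may assume $h=f$. Then $M_\ell(f)u'[t]=M_\ell(f)u[t]$ for each $t$, so $u'=u$.
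\end{proof}

Define
\[
\gamma(z,R)=\begin{cases}zR-\lfloor z^2/4\rfloor,& z\le2R,\\ R^2,& z\ge2R.\end{cases}
\]
This function is nondecreasing in $z$. The theorem follows from two propositions, both valid for every $n\ge4$.

\begin{proposition}\label{prop:rank}
Let $\cP$ be a set of pairs $(a,b)$ with $1\le a<b\le\ell-1$ and $(a,b,\ell)$ admissible. If
\begin{equation}\label{eq:criterion}
\sum_{(a,b)\in\cP}\gamma\big(z_{(a+b-\ell)/2},\,R\big)\ \ge\ m_\ell,
\end{equation}
then $M_\ell^{\cP}(f)$ is injective for generic $f\in V_{\ell-1}$.
\end{proposition}

\begin{proposition}\label{prop:lower}
If $L\ge3$ and $R^2(L+4)^2<8m_L$, then for generic $f\in V_L$ the fiber of $\Phi_L$ through $f$ contains infinitely many $\Orth(n)$-orbits.
\end{proposition}

Let $\kappa=\lfloor(\ell-1)/2\rfloor$. For $0\le k<\kappa$, the pairs $a<b\le\ell-1$ with $a+b=\ell+2k$ are indexed by the integers $b$ with $\ell/2+k<b\le\ell-1$. There are $\kappa-k$ of them. When $\cP$ contains all pairs, the left side of~\eqref{eq:criterion} is therefore
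\begin{equation}\label{eq:D}
D(\ell,R)=\sum_{k=0}^{\kappa-1}(\kappa-k)\,\gamma(z_k,R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho_n(\ell)$. By~\eqref{eq:dim},
\begin{equation}\label{eq:mrho}
m_\ell=\frac{\rho^2\ell^2}8\big(1+O(1/\ell)\big).
\end{equation}
Part (ii) follows from~\eqref{eq:mrho} and Proposition~\ref{prop:lower}.

For part (i), set
\[
k_0=\Big\lceil\big(4\rho\,(n-3)!\big)^{1/(n-3)}\Big\rceil=O(\ell^{1-\theta}).
\]
If $k\ge k_0$, then $z_k\ge k^{n-3}/(n-3)!\ge4\rho$, so $\gamma(z_k,R)=R^2$ for every $R\le2\rho$. For such $R$ and large $\ell$, we get
\[
D(\ell,R)\ \ge\ \frac{R^2(\kappa-k_0)^2}2=\frac{R^2\ell^2}8\big(1-O(\ell^{-\theta})\big).
\]
Compare this with~\eqref{eq:mrho}, and put $g(\ell)=(1+C\ell^{-\theta})\rho_n(\ell)$ with $C$ large. There is an $\ell_1$ such that, for all $\ell\ge\ell_1$, we have $\lceil g(\ell)\rceil\le2\rho$ and $D(\ell,\lceil g(\ell)\rceil)\ge m_\ell$. By Proposition~\ref{prop:rank}, $M_\ell$ is then generically injective for every $R\ge g(\ell)$.

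For $3\le\ell<\ell_1$ we have $D(\ell,R)\ge\gamma(1,R)=R$, so $R\ge m_{\ell_1}$ is enough. For $\ell=2$ it is enough that $R\ge n$. Indeed, the $f^1[r]$ then generically span $H_1$, their products span $A_2$, and~\eqref{eq:product} applies.

Since $n\ge5$, the function $g$ is eventually increasing and tends to infinity. For large $L$, the condition $R\ge g(L)$ thus implies all the conditions above for $2\le\ell\le L$. Lemma~\ref{lem:march} and its proof give part~(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
Here $\rho_5(L)=\sqrt{8L/3}$ and $\theta=3/4$. Theorem~\ref{thm:main} gives
\[
\rho_5(L)-O(L^{-1/2})\le R^*(5,L)\le\big\lceil\rho_5(L)+O(L^{-1/4})\big\rceil.
\]
So for large $L$ the threshold is within one of $\lceil\rho_5(L)\rceil$, and equals it unless $\rho_5(L)$ is within $O(L^{-1/4})$ of an integer $j$. Each $j$ accounts for $O(j^{1/2})$ values of $L$, and only $j=O(X^{1/2})$ occur for $L\le X$.
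\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

We work over $\C$. Let $X=V_{\ell-1}\otimes\C$, and let $D$ be the left side of~\eqref{eq:criterion}. For $u\in\cH_\ell$, define the cone
\[
Z(u)=\{f\in X:\ \tau(f^a[r],f^b[s],u)=0\text{ for all }(a,b)\in\cP\text{ and all }r,s\}.
\]
We show that $Z(u)$ has codimension at least $D$ for every $u\ne0$.

We use the following form of upper semicontinuity of fiber dimension~\cite[Lecture~11]{Harris}. Suppose that cones $Z_\epsilon\subset X$ are defined by homogeneous equations whose coefficients are polynomials in $\epsilon\in\C$. If $\dim Z_\epsilon$ is the same for all $\epsilon\neq0$, then this dimension is at most $\dim Z_0$.

\medskip\noindent\textbf{Step 1: reduction to $u=y^\ell$.}
For $g\in\SO(n,\C)$ we have $Z(gu)=gZ(u)$. By irreducibility, we may rotate $u\ne0$ so that its component along $y^\ell$ is nonzero. Let $u_\epsilon$ be obtained by multiplying the weight $j$ component of $u$ by $\epsilon^{j+\ell}$. For $\epsilon\ne0$, this is a nonzero multiple of a torus translate of $u$. For $\epsilon=0$, it is a nonzero multiple of $y^\ell$. Hence
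\[
\dim Z(u)\le\dim Z(y^\ell).
\]

\medskip\noindent\textbf{Step 2: separating the variables.}
Write $f^a[r]_d$ for the component of $f^a[r]$ in $\cH_a^{(d)}$. For a pair $(a,b)\in\cP$, put $k=(a+b-\ell)/2$. By Lemma~\ref{lem:block}, its equations in $Z(y^\ell)$ are
\[
\sum_{d+e=2k}\beta\big(f^a[r]_d,\,f^b[s]_e\big)=0.
\]
For $\epsilon\ne0$, make the linear change of variables $f^a[r]_d\mapsto\epsilon^{d^2}f^a[r]_d$ for all $a,r,d$ simultaneously. Then divide the displayed equation by $\epsilon^{2k^2}$. Since $d^2+e^2-2k^2=2(d-k)^2$ when $d+e=2k$, the equation becomes
\[
\sum_{d+e=2k}\epsilon^{2(d-k)^2}\beta\big(f^a[r]_d,\,f^b[s]_e\big)=0.
\]
It follows that $\dim Z(y^\ell)\le\dim Z_0$, where $Z_0$ is defined by
\begin{equation}\label{eq:limit}
\beta\big(f^a[r]_k,\,f^b[s]_k\big)=0\qquad\big((a,b)\in\cP,\ \ k=(a+b-\ell)/2,\ \ 1\le r,s\le R\big).
\end{equation}
A component $f^a[r]_k$ can occur in~\eqref{eq:limit} only for the unordered pair $\{a,\ell+2k-a\}$. Thus \emph{different pairs in $\cP$ involve disjoint sets of variables}, and the codimension of $Z_0$ is the sum of the codimensions of the individual blocks.

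\medskip\noindent\textbf{Step 3: the codimension of a block.}
Since $a\ne b$, Lemma~\ref{lem:block} shows that in suitable coordinates the block for $(a,b)$ is the matrix equation
\[
P^TQ=0,\qquad P,Q\in\C^{z\times R},\quad z=z_k.
\]
The matrices $P$ of rank $t$ form a set of codimension $(z-t)(R-t)$. Each such $P$ imposes $tR$ independent linear conditions on $Q$. The block therefore has codimension
\[
\min_{0\le t\le\min(z,R)}\big(zR-t(z-t)\big)=\gamma(z,R).
\]
Hence $Z_0$ has codimension $D$, and $\dim Z(u)\le\dim X-D$ for all $u\ne0$.

\medskip\noindent\textbf{Step 4: the incidence variety.}
Let $\mathcal I=\{([u],f)\in\mathbb P(\cH_\ell)\times X: f\in Z(u)\}$. Projection to the first factor gives
\[
\dim\mathcal I\le(m_\ell-1)+(\dim X-D)<\dim X.
\]
So some $f\in X$ is not in the image of $\mathcal I$. For this $f$, the map $M_\ell^{\cP}(f)$ is injective.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

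We count the invariants~\eqref{eq:list} that involve the top frequency. Each is of the form $\langle f^L[r],f^L[t]\rangle$ or $\tau(f^a[r],f^b[s],f^L[t])$ with $0\le a,b\le L$. The number of ordered pairs $(a,b)$ in this range with $(a,b,L)$ admissible is
\[
(L+1)+(L-1)+\cdots\le(L+2)^2/4,
\]
and at most $(L+2)/2$ of them have $a=b$. The form $\tau$ is unchanged by exchanging $(a,r)$ with $(b,s)$. So for each $t$ the number of invariants is at most
\[
\frac{R^2(L+2)^2}8+\frac{R(L+2)}4+R\ \le\ \frac{R^2(L+4)^2}8\ <\ m_L.
\]
Thus fewer than $Rm_L=\dim H_L^R$ invariants depend on the top frequency.

Write a generic signal as $(f,u)\in V_{L-1}\oplus H_L^R$. The Jacobian of these invariants with respect to $u$ has constant rank near $(f,u)$. Hence there is a manifold of positive dimension consisting of points $(f,u')$ with $\Phi_L(f,u')=\Phi_L(f,u)$. Since $L\ge3$, the signal $f$ contains the quadratic form $f^2[1]$, which has distinct eigenvalues. The stabilizer of $f$ in $\Orth(n)$ is therefore finite, and each orbit meets the manifold in finitely many points.\qed

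\section{Orbit recovery over $\SO(4)$}\label{sec:four}

In this section $n=4$, so $m_\ell=(\ell+1)^2$ and $z_k=k+1$. With $\kappa=\lfloor(\ell-1)/2\rfloor$ as before, we have $m_\ell\le(2\kappa+3)^2$. Theorem~\ref{thm:four}(iii) follows from Proposition~\ref{prop:lower}, because $4(L+4)^2<8(L+1)^2$ for $L\ge7$.

\subsection{Nine shells at every band limit}

\begin{proof}[Proof of Theorem~\ref{thm:four}(i)]
By Lemma~\ref{lem:march}, it is enough to show that $M_\ell$ is generically injective for $R=9$ and every $\ell\ge2$. The case $\ell=2$ was treated in Section~\ref{sec:main} for all $R\ge n$.

Let $\ell\ge7$, so that $\kappa\ge3$. The values $\gamma(k+1,9)$ begin $9,17,25$. For $\kappa=3$, the sum~\eqref{eq:D} is $86\ge81$. Replacing $\kappa$ by $\kappa+1$ increases it by at least $9+17\kappa$, while $(2\kappa+3)^2$ increases by $8\kappa+16$. Hence $D(\ell,9)\ge m_\ell$, and Proposition~\ref{prop:rank} applies.

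For $3\le\ell\le6$, by~\eqref{eq:product} it suffices to find a complex $f$ for which the products $f^a[r]f^{\ell-a}[s]$ span $A_\ell\otimes\C$. The isotropic quadric is the Segre surface $\mathbb P^1\times\mathbb P^1$. Thus $A_\ell\otimes\C$ has a monomial basis $e^\ell_{ij}$, $0\le i,j\le\ell$, with
\[
e^a_{ij}\,e^b_{i'j'}=e^{a+b}_{i+i',\,j+j'}.
\]
Let four of the $f^1[r]$ be the four monomials $e^1_{ij}$. Choosing $f^{\ell-1}[s]=e^{\ell-1}_{ij}$ then produces all monomials in the square $\{i,i+1\}\times\{j,j+1\}$. For $\ell\le5$, nine such squares cover $\{0,\dots,\ell\}^2$.

For $\ell=6$, let four of the $f^2[r]$ be the $e^2_{ij}$ with $i,j\in\{0,1\}$, and let the $f^4[s]$ be the $e^4_{ij}$ with $i,j\in\{0,2,4\}$. Their products cover $\{0,\dots,5\}^2$. The last row and column are covered by seven squares obtained from $f^1$ and $f^5$.
\end{proof}

\subsection{Three shells at large band limit}

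Let $R=3$. Write $N_\ell=M_\ell^{\cP}$, where $\cP$ consists of the pairs with $a<b\le\ell-2$ and $(a,b,\ell)$ admissible. This removes one pair for each $k$ from~\eqref{eq:D}. The values $\gamma(k+1,3)$ are $3,5,7,8,9,9,\dots$. For $\kappa\ge4$, the left side of~\eqref{eq:criterion} is therefore
\[
\frac{9\kappa(\kappa-1)}2-6(\kappa-1)-4(\kappa-2)-2(\kappa-3)-(\kappa-4)
=(2\kappa+3)^2+\frac{\kappa^2-59\kappa+30}2.
\]
By Proposition~\ref{prop:rank},
\begin{equation}\label{eq:119}
N_\ell\text{ is generically injective for every }\ell\ge119.
\end{equation}
It remains to find one band limit $L\ge118$ at which three shells suffice.

Let $\ell\ge119$ and write $V_{\ell+1}=V_{\ell-1}\oplus W$, where $W=H_\ell^3\oplus H_{\ell+1}^3$. Both $N_\ell$ and $N_{\ell+1}$ depend only on a point $f\in V_{\ell-1}$. Call $f$ \emph{regular} if these two maps are injective and $f^1[1],f^1[2],f^1[3]$ are linearly independent. Regularity is generic and $\Orth(4)$-invariant. For $f,h\in V_{\ell-1}$, put
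\[
E(f,h)=\{w\in W:\ \Phi_{\ell+1}(f,w)=\Phi_{\ell+1}(h,w')\text{ for some }w'\in W\}.
\]
The next lemma says that if $h$ can imitate a Zariski dense set of extensions of $f$, then $h$ lies in the orbit of $f$. No genericity is assumed of $h$.

\begin{lem}[Rigidity]\label{lem:rigid}
If $f$ is regular and $E(f,h)$ is Zariski dense in $W$, then $h\in\Orth(4)f$.
\end{lem}

\begin{proof}
Since $E(f,h)$ is nonempty, $f^1$ and $h^1$ have the same Gram matrix. We have $E(gf,g'h)=gE(f,h)$ for $g,g'\in\Orth(4)$. So we may assume that $h^1=f^1$ and that the $f^1[r]$ span the same space as $x_1,x_2,x_3$.

\smallskip
\emph{The extension is linear.}
Let $j\in\{\ell,\ell+1\}$. If $w\in E(f,h)$ and $w'$ is a corresponding point, then
\[
N_j(f)\,w^j[r]=N_j(h)\,w'^j[r]\qquad(r=1,2,3).
\]
The condition $N_j(f)w^j[1]\in\im N_j(h)$ is linear in $w$ and holds on a dense set, so $\im N_j(f)\subseteq\im N_j(h)$. The two maps have the same domain and $N_j(f)$ is injective. Hence $N_j(h)$ is injective with the same image. Thus $w'^j[r]=T_jw^j[r]$, where $T_j=N_j(h)^{-1}N_j(f)$ does not depend on $w$.

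Write $w'=Tw$. The polynomial identity $\Phi_{\ell+1}(f,w)=\Phi_{\ell+1}(h,Tw)$ holds on $E(f,h)$, and hence on $W$. The quadratic invariants show that each $T_j$ is orthogonal. The cubic invariants give
\begin{equation}\label{eq:intertwine}
\tau(h^c[r],T_\ell u,T_jv)=\tau(f^c[r],u,v)\qquad(u\in H_\ell,\ v\in H_j)
\end{equation}
for $0\le c<\ell$, where $j=\ell$ if $c$ is even and $j=\ell+1$ if $c$ is odd. Take $c=1$ and use~\eqref{eq:product} and the orthogonality of $T_{\ell+1}$. In the ring $A$ we obtain
\begin{equation}\label{eq:commute}
T_{\ell+1}(x_iu)=x_i\,T_\ell u\qquad(u\in A_\ell,\ i=1,2,3).
\end{equation}

\smallskip
\emph{Descent to degree zero.}
Let $S=\R[x_1,x_2,x_3]$. Then $A=S\oplus x_4S$ is a free $S$-module. Suppose that $j\ge1$ and that linear maps $T_j$ and $T_{j+1}$ on $A_j$ and $A_{j+1}$ satisfy the analogue of~\eqref{eq:commute}. For $q\in A_{j-1}$,
\[
x_i\,T_j(x_1q)=T_{j+1}(x_1x_iq)=x_1\,T_j(x_iq).
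\]
Taking $i=2$ and using freeness, we see that $x_1$ divides $T_j(x_1q)$. Define $T_{j-1}q=T_j(x_1q)/x_1$. Cancelling $x_1$ in the display gives $T_j(x_iq)=x_iT_{j-1}q$ for $i=1,2,3$.

We can therefore descend to $T_0$. Write $T_0(1)=\alpha$ and $T_1(x_4)=\mu x_4+\lambda$, where $\alpha,\mu\in\R$ and $\lambda\in S_1$. For $j\in\{\ell,\ell+1\}$ it follows that
\[
T_j(p+x_4q)=\alpha p+(\mu x_4+\lambda)q\qquad(p\in S_j,\ q\in S_{j-1}).
\]

\smallskip
\emph{Conclusion.}
The summands $S_\ell$ and $x_4S_{\ell-1}$ are the eigenspaces of the reflection $\varsigma\colon x_4\mapsto-x_4$, so they are orthogonal complements. The orthogonal map $T_\ell$ preserves the first, and hence also the second. Thus $\lambda=0$ and $\alpha,\mu\in\{\pm1\}$.

If $\mu=-\alpha$, replace $h$ by $\varsigma h$ and $T_j$ by $\varsigma T_j$. This preserves~\eqref{eq:intertwine}. We may therefore assume that $T_\ell$ and $T_{\ell+1}$ are both multiplication by the same sign $\alpha$. Now~\eqref{eq:intertwine} reads
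\[
\tau(h^c[r]-f^c[r],u,v)=0\qquad\text{for all }u,v.
\]
Since $\tau\ne0$ and $H_c$ is irreducible, $h^c[r]=f^c[r]$ for all $c<\ell$ and all $r$.
\end{proof}

We apply rigidity twice: first to reduce the ambiguity to a finite list, and then to remove the list.

\begin{lem}\label{lem:finite}
There is an $\ell$ with $119\le\ell<4\cdot10^6$ such that, for generic $f\in V_{\ell-1}$, the fiber of $\Phi_{\ell-1}$ through $f$ is a finite union of $\Orth(4)$-orbits.
\end{lem}

\begin{proof}
Let $\delta_j$ be the generic dimension of $\ker d\Phi_j$, which is also its minimum dimension. Let $j\ge119$, and consider a point $(f,u)\in V_{j-1}\oplus H_j^3$ at which $N_j(f)$ is injective. The projection $(\dot f,\dot u)\mapsto\dot f$ maps $\ker d\Phi_j$ into $\ker d\Phi_{j-1}$. It is injective on this kernel, because $\dot f=0$ forces $N_j(f)\dot u[r]=0$ for all $r$. By~\eqref{eq:119}, we get $\delta_j\le\delta_{j-1}$.

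Now $\delta_{118}\le\dim V_{118}=1{,}706{,}460$. So two consecutive terms of the sequence $\delta_{118},\delta_{120},\delta_{122},\dots$ coincide within that many steps. This gives an $\ell$ in the stated range with $\delta_{\ell-1}=\delta_{\ell+1}=:\delta$.

Let $(f,w_0)\in V_{\ell-1}\oplus W$ be generic. Near $f$, the fiber of $\Phi_{\ell-1}$ is a manifold $F$ of dimension $\delta$, with tangent spaces $\ker d\Phi_{\ell-1}$. Let $\Psi$ be the restriction of $\Phi_{\ell+1}$ to $F\times W$. The kernel of $d\Phi_{\ell+1}$ is tangent to $F\times W$, and it has dimension $\delta$ near $(f,w_0)$. Hence $\Psi$ has constant rank $\dim W$ there. By the constant rank theorem, it maps a neighborhood of $(f,w_0)$ into a manifold $Y$ with $\dim Y=\dim W$.

Since $f$ is regular, the derivative of $\Psi$ in the direction of $W$ is injective. Therefore
\[
F\times W\longrightarrow F\times Y,\qquad(h,w')\longmapsto\big(h,\Psi(h,w')\big),
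\]
is a local diffeomorphism at $(f,w_0)$. Its image contains $(h,\Psi(f,w))$ for all $(h,w)$ sufficiently close to $(f,w_0)$. Thus $E(f,h)$ has nonempty interior for every $h\in F$ near $f$. By Lemma~\ref{lem:rigid}, all these $h$ lie in $\Orth(4)f$.

It follows that, for every $\Orth(4)$-invariant polynomial $J$ on $V_{\ell-1}$, the differential $dJ$ vanishes on $\ker d\Phi_{\ell-1}$ at a generic point. By the Jacobian criterion, $J$ is algebraic over the field generated by the components of $\Phi_{\ell-1}$. So $J$ satisfies a polynomial equation whose coefficients are polynomials in $\Phi_{\ell-1}$, with leading coefficient not identically zero on $V_{\ell-1}$. On any fiber where that coefficient is nonzero, $J$ takes finitely many values. Apply this to a finite set of generators of the invariant ring. They separate orbits because the group is compact, and the lemma follows.
\end{proof}

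\begin{proof}[Proof of Theorem~\ref{thm:four}(ii)]
First let $R=3$, and take $\ell$ from Lemma~\ref{lem:finite}. Let $f\in V_{\ell-1}$ be generic, and let $h_1,\dots,h_p$ represent the orbits other than $\Orth(4)f$ in its fiber. By Lemma~\ref{lem:rigid}, each $E(f,h_i)$ lies in a proper algebraic subset of $W$.

Suppose that $w$ lies outside these subsets and that $\Phi_{\ell+1}(h,w')=\Phi_{\ell+1}(f,w)$. Then $h\in\Orth(4)f$. After acting on $(h,w')$ we may assume $h=f$, and regularity gives $w'=w$.

By Fubini's theorem, the points of $V_{\ell+1}$ whose orbit is not determined by $\Phi_{\ell+1}$ form a set of measure zero. This set is semialgebraic by the Tarski--Seidenberg theorem, so it lies in a proper algebraic subset. Hence three shells suffice at band limit $\ell+1\le4\cdot10^6$. By~\eqref{eq:119} and Lemma~\ref{lem:march}, they suffice at every larger band limit.

For $R>3$ we argue as in~\cite[Proposition~2.3]{ES}. Let $f$ be generic and suppose $\Phi_L(h)=\Phi_L(f)$. For each $r\ge3$, the three-shell case gives $g_r\in\Orth(4)$ carrying $f$ to $h$ on the shells $1,2,r$. The first shell of $f$ has trivial stabilizer, since $f^2[1]$ has distinct eigenvalues and $f^1[1]$ has no zero coordinate in its eigenbasis. So all the $g_r$ coincide, and $h\in\Orth(4)f$.
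\end{proof}

\begin{thebibliography}{99}

\bibitem{APS} E.~Abbe, J.~M.~Pereira, and A.~Singer, \emph{Estimation in the group action channel}, in IEEE International Symposium on Information Theory, 2018.

\bibitem{BBEKKS} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon, \emph{Provable method of moments for cryo-EM}, arXiv:2610.17892, 2026.

\bibitem{BBKNPW} A.~S.~Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S.~Wein, \emph{Estimation under group actions: recovering orbits from invariants}, Appl. Comput. Harmon. Anal., 66 (2023), pp.~236--319.

\bibitem{BEKK} T.~Bendory, D.~Edidin, J.~Katz, and S.~Kreymer, \emph{Orbit recovery for spherical functions}, arXiv:2508.02674, 2025.

\bibitem{BEKKS} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon, \emph{Provable orbit recovery over $\SO(3)$ from the non-uniform second moment}, arXiv:2602.20590, 2026.

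\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering, and C.~Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal., 38 (2015), pp.~346--356.

\bibitem{CW} A.~Conca and V.~Welker, \emph{Lov\'asz--Saks--Schrijver ideals and coordinate sections of determinantal varieties}, arXiv:1801.07916, 2018.

\bibitem{ES} D.~Edidin and M.~Satriano, \emph{Orbit recovery for band-limited functions}, arXiv:2306.00155, 2023.

\bibitem{FLSWX} Z.~Fan, R.~R.~Lederman, Y.~Sun, T.~Wang, and S.~Xu, \emph{Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM}, arXiv:2107.01305, 2021.

\bibitem{GW} R.~Goodman and N.~R.~Wallach, \emph{Symmetry, Representations, and Invariants}, Graduate Texts in Mathematics 255, Springer, 2009.

\bibitem{Harris} J.~Harris, \emph{Algebraic Geometry: A First Course}, Graduate Texts in Mathematics 133, Springer, 1992.

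\bibitem{LM} A.~Liu and A.~Moitra, \emph{Algorithms from invariants: smoothed analysis of orbit recovery over $\SO(3)$}, arXiv:2106.02680, 2021.

\end{thebibliography}

\end{document}
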